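# Exact Overfitting of Covariate-dependent Nonparametric $g$-modeling at a Finite Mixture of Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonparametric maximum likelihood estimator (NPMLE) over the infinite Mixture-of-Expertizing class is a softmax-gated Mixture of Experts (MoE) that chooses its own number of experts. We ask what it chooses when the data come from an MoE with $K$ experts. For the classical Gaussian or Poisson NPMLE on a compact set, a finite true prior gives a bounded likelihood ratio and the parametric rate. We show that both properties fail once the true gate slopes lie in the interior of the slope set, even for $K=1$. With a $d$-dimensional covariate, the likelihood ratio statistic and $n$ times the chi-square loss are both asymptotic to $\kappa(\log n/\log\log n)^d$. The constant $\kappa$ is explicit and does not depend on the slope set. The number of experts needed to nearly maximize the likelihood has the same order, so the fitted number of experts diverges. For a scalar covariate and an interval of slopes, the dichotomy is complete: the likelihood ratio stays bounded if and only if the true slopes reach both endpoints.

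## 1 Introduction

Suppose that each of $n$ independent units has a response $y_i$, explanatory variables $x_i\in\mathbb R^p$, and a covariate $z_i\in\mathbb R^d$. In covariate-dependent $g$-modeling, every unit follows a generalized linear model (GLM) with its own coefficient:
$$y_i\sim\psi_{\beta^{(i)}}(\cdot|x_i),\qquad \beta^{(i)}\sim G(\cdot|z_i),\qquad i=1,\ldots,n.$$
Okazaki and Yano (2026) estimate the conditional prior within the *infinite Mixture-of-Expertizing* (iMoE) class. Given compact sets $B\subset\mathbb R^p$ and $\Gamma\subset\mathbb R^d$, a probability measure $H$ on $B\times\Gamma$ defines
$$G_H(A|z)=\frac1{\Lambda_H(z)}\int_{A\times\Gamma}e^{\gamma^\top z}\,dH,\qquad \Lambda_H(z)=\int e^{\gamma^\top z}\,dH .$$
The iMoE-NPMLE maximizes
$$\ell(H)=\sum_{i=1}^n\log f_H(y_i|x_i,z_i),\qquad f_H(y|x,z)=\int\psi_\beta(y|x)\,dG_H(\beta|z).$$
They show that a maximizer with at most $2n$ support points exists. It is a softmax-gated MoE (Jacobs et al., 1991) with one expert for each support point.

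Their experiments suggest that the fit stays small when a few experts explain the data. This leads to our question: *if the truth has $K$ experts, how many does the likelihood ask for, and what do the extra ones cost?*

In this paper, we determine the order of the first quantity and the exact asymptotics of the second. Put
$$m_n=\frac{\log n}{\log\log n},\qquad \kappa=\frac1{d!}\left(\frac{K-1}{2^d}+\frac{Kq}{4^d}\right),\tag{1}$$
where $q$ counts the entries of $x$, including the intercept, that are not coordinates of $z$. When the true slopes are interior to $\Gamma$, the estimator behaves like a regular model with $\kappa m_n^d$ parameters. It needs on the order of $m_n^d$ experts to do so. The cause is a symmetry of the softmax normalization, which lets a finite prior be represented by a continuous mixing measure.

### 1.1 Literature review and contributions

Earlier work bears on this question from three sides.

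*Likelihood ratios in mixtures.* Hartigan (1985) found that the mixture likelihood ratio diverges over an unbounded parameter set, and Jiang and Zhang (2019) bounded its rate. For compact sets, Azaïs et al. (2009) obtained tight limits at a point mass. Zhang and Volgushev (2025, 2026) proved that, for Gaussian and Poisson mixtures on a compact set, the statistic is tight exactly when the true prior is finite, and that the NPMLE then has the parametric rate. Their divergence argument gives no rate. We obtain divergence with a compact set and a finite truth, and we identify its rate and constant.

Two devices in our proofs also appear in their work. One is the perturbation of a mixing measure by orthogonal polynomials. The other is a squared polynomial vanishing at the true atoms, which is classical in the method of moments (Lindsay, 1989).

*Support size of the NPMLE.* Polyanskiy and Wu (2020) bounded the number of atoms of univariate NPMLEs from above, and Han et al. (2026) treat Gaussian mixtures in every dimension. These results concern a concave likelihood without gates. We give a lower bound for every iMoE-NPMLE and show that near-maximizers attain its order. The latter step uses moment matching, as in Ghosal and van der Vaart (2001).

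*Mixture of Experts.* Mendes and Jiang (2011) and Nguyen et al. (2023) give convergence rates for maximum likelihood with a prescribed number of experts. Bariletto et al. (2026) study Bayesian versions. Closest to our mechanism, Zhang and Zhang (2026) observed that duplicating all experts with a common shift of slope preserves the density, and used this to show that certain parameter losses are not coercive. We show that the same symmetry changes the rate for the density itself when the number of experts is unrestricted.

### 1.2 Organization

Section 2 gives the assumptions and the symmetry. Section 3 states the results, and Section 4 discusses their limits. Appendix A develops the local structure of the iMoE class. Appendix B proves the results of Section 3.

## 2 The iMoE-NPMLE under a finite prior

### 2.1 Experts, design, and the true prior

The triples $(x_i,y_i,z_i)$ are i.i.d. with law $P$, and $d\ge1$.

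**Condition 1 (Experts and design).** With respect to a base measure,
$$\psi_\beta(y|x)=\exp\{y\,x^\top\beta-b(x^\top\beta)\},$$
where $b(\theta)=\theta^2/2$ (Gaussian) or $b(\theta)=e^\theta$ (Poisson). Moreover, $x=(1,s^\top,z_I^\top)^\top$, where $s\in\mathbb R^{q-1}$ and $z_I$ is a subvector of $z$. Either may be empty. The vector $(s,z)$ takes values in $[-1,1]^{q-1+d}$ and has a density bounded away from zero there.

Any known Gaussian variance is covered by rescaling. If $x$ and $z$ share no variables, then $q=p$. If $x=(1,z^\top)^\top$, then $q=1$.

**Condition 2 (Finite truth).** The true conditional density is $f_{H^*}$, where $H^*=\sum_{k=1}^K\alpha_k\delta_{(\beta_k,\gamma_k)}$. Here $K\ge1$, $\alpha_k>0$, $\gamma_k\in\Gamma$, and $\beta_1,\ldots,\beta_K$ are distinct interior points of $B$.

Both conditions are in force throughout. The true gates are $\pi_k(z)=\alpha_ke^{\gamma_k^\top z}/\Lambda_{H^*}(z)$. We study the likelihood ratio statistic and the chi-square loss,
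$$\Delta(H)=2\{\ell(H)-\ell(H^*)\},\qquad \Delta_n=\max_H\Delta(H),\qquad \chi^2(H)=\int(f_H/f_{H^*}-1)^2\,dP .$$

### 2.2 Invariance under convolution of the slopes

For a probability measure $\xi$ on $\mathbb R^d$ with bounded support, consider
$$H^*_\xi=\sum_{k=1}^K\alpha_k\int\delta_{(\beta_k,\gamma_k+t)}\,d\xi(t).\tag{2}$$
Passing from $H^*$ to $H^*_\xi$ multiplies the numerator and denominator of every gate by $\int e^{t^\top z}d\xi(t)$. Hence the conditional prior is unchanged. The next condition says that $\Gamma$ has room for a $\xi$ with a density.

**Condition 3 (Slack).** Some common translate of $\gamma_1,\ldots,\gamma_K$ lies in the interior of $\Gamma$.

Under this condition, we may assume that the $\gamma_k$ themselves are interior. The "smooth Voronoi" design of Okazaki and Yano, with $\Gamma=[-10,10]$, satisfies all three conditions after rescaling. It has $K=6$, $d=q=1$, and $\kappa=4$.

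## 3 Theoretical results

### 3.1 Likelihood ratio and loss

Our first theorem quantifies how much noise the estimator fits.

**Theorem 1 (Exact overfitting).** *Assume Condition 3. Let $\hat H$ be an iMoE-NPMLE, or any estimator with $\Delta(\hat H)\ge\Delta_n-o_P(m_n^d)$. Then, with $\kappa$ as in (1),*
$$\frac{\Delta(\hat H)}{m_n^d}\xrightarrow{P}\kappa,\qquad \frac{n\,\chi^2(\hat H)}{m_n^d}\xrightarrow{P}\kappa .\tag{3}$$

Appendix B contains the proof. Informally, the constant arises as follows. By (2), each true expert can be split into a continuum of copies at no cost. Perturbing the copies by an amount $V$ can produce a polynomial in $z$ of degree $m$ and amplitude about $V/m!$. The noise has amplitude $n^{-1/2}$.

- Reweighting the copies allows $V\approx1$. It fits noise up to degree $m_n/2$ in each of the $K-1$ free gates.
- Moving their coefficients adds $V^2$ to the prior variance, which the data detect unless $V\lesssim n^{-1/4}$. It fits noise up to degree $m_n/4$ in each of $Kq$ directions.

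The polynomials of degree at most $m$ form a space of dimension about $m^d/d!$, which gives (1).

### 3.2 The number of experts

Let $J_n(\eta)$ be the smallest number of support points of an $H$ with $\ell(H)\ge\max\ell-\eta$. Set $\eta_n=\exp\{-(\log\log n)^2\}$, which tends to zero faster than any power of $1/\log n$.

**Theorem 2 (Number of experts).** *Assume Condition 3. There is $c>0$ such that, for every $\epsilon>0$, with probability tending to one,*
$$\left(\frac{\kappa}{p+d+1}-\epsilon\right)m_n^d\le J_n(\eta_n)\le(\kappa+\epsilon)\,m_n^d,\qquad J_n(1)\ge c\,m_n^d .$$
*In particular, every iMoE-NPMLE has at least $\{\kappa/(p+d+1)-\epsilon\}m_n^d$ support points.*

See Appendix B for the proof. The fitted number of experts thus diverges even for data from a single GLM. The surplus cannot be removed by choosing another representation of the same fit, since a loss of one unit of log-likelihood leaves its order unchanged.

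### 3.3 Slope sets without slack

The following theorem shows that the overfitting disappears when the true slopes span $\Gamma$.

**Theorem 3 (Parametric behavior).** *Suppose that $\Gamma$ is contained in the closed ball having the segment $[\gamma_{k_1},\gamma_{k_2}]$ as a diameter, for some $k_1,k_2$, possibly equal. Then $\Delta_n=O_P(1)$, and every iMoE-NPMLE satisfies $\chi^2(\hat H)=O_P(1/n)$.*

This is also proved in Appendix B. If $d=1$ and $\Gamma$ is an interval, exactly one of Theorems 1 and 3 applies. Hence $\Delta_n$ is bounded in probability if and only if both endpoints of $\Gamma$ are true slopes.

The choice $\Gamma=\{0\}$ gives the classical NPMLE. Suppose that the true prior is finite and does not depend on $z$. By the two theorems, the likelihood ratio statistic for testing the classical model against the iMoE model is $(\kappa+o_P(1))m_n^d$ whenever $\Gamma$ is a neighborhood of zero. Any fixed critical value therefore rejects this true null hypothesis with probability tending to one.

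### 3.4 Penalization and aggregation

The Free-EXMoE algorithm of Okazaki and Yano places a ridge penalty on the slopes. A fixed penalty does not remove the effect in general.

**Proposition 1 (Ridge penalty).** *Suppose that $\gamma_1=\cdots=\gamma_K=0$ is interior to $\Gamma$, and fix $\lambda>0$. Let $\hat H$ maximize, up to $O_P(1)$,*
$$\ell(H)-\frac\lambda2\sum_{(\beta,\gamma)\in\operatorname{supp}H}|\gamma|^2$$
*over finitely supported $H$ on $B\times\Gamma$. Then (3) holds.*

The conditional prior is nevertheless recovered. Partition $B$ into the Voronoi cells $V_1,\ldots,V_K$ of the true coefficients, and write $\bar\beta=\beta_k$ for $\beta\in V_k$.

**Proposition 2 (Aggregated gates).** *There is $C>0$ such that, with probability tending to one, every $H$ with $\ell(H)\ge\ell(H^*)$ satisfies*
$$\sup_{z\in[-1,1]^d}\left\{\sum_{k=1}^K|G_H(V_k|z)-\pi_k(z)|+\int|\beta-\bar\beta|^2\,dG_H(\beta|z)\right\}\le\frac{(\log n)^C}{\sqrt n}.$$

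Both proofs are in Appendix B. Together with Theorem 2, Proposition 2 agrees with the simulations of Okazaki and Yano, where many experts gather near each true coefficient and their summed gates recover the true gate.

## 4 Discussion

We have shown that the size of the iMoE-NPMLE does not estimate the number of subpopulations. Under slack, almost all the experts required by the likelihood serve to fit noise. Aggregation is therefore needed even when the model is finite and correctly specified.

The results have several limits. The upper bound in Theorem 2 concerns near-maximizers, and we do not improve the bound $2n$ for an exact maximizer. The two constants in that theorem differ by the factor $p+d+1$. Our theorems do not cover poor local maxima or a fixed finite grid of slopes. Finally, $m_n$ grows slowly and the proofs discard factors $C^{m_n}$, so (1) should not be used as a finite-sample calibration.

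## Appendix A. Local structure of the iMoE class

The positive constants $c,C$ depend only on $P,H^*,B,\Gamma$ and on a fixed $\delta\in(0,1/4)$. The symbol $L_n$ denotes a deterministic factor bounded by $(\log n)^C$. All three may change between occurrences. Bounds hold for large $n$, uniformly in $H$.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P)$, and $\mathbb G_n=\sqrt n(\mathbb P_n-P)$ for the empirical process. Let $j_n=\lceil(\log\log n)^3\rceil$. For fixed $t>0$,
$$\lfloor tm_n\rfloor!=n^{t+o(1)},\qquad C^{m_n}=n^{o(1)},\qquad L_n\eta_n^t\to0,\qquad L_n(n^{-t}+e^{-tj_n})=o(\eta_n^2).$$

### A.1 Two norms

For a function $w=\sum_\nu w_\nu T_\nu$ on $[-1,1]^d$, expanded in tensor Chebyshev polynomials, put
$$\|w\|_*=\sum_\nu(1+|\nu|)^{d+1}|w_\nu|.$$
The Chebyshev product formula gives $\|ww'\|_*\le\|w\|_*\|w'\|_*$. We use three elementary facts.

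**(F1)** A polynomial $Q$ of degree at most $m$ satisfies $\|Q\|_*\le C(1+m)^{2d+1}\|Q\|_\infty$. Its monomial coefficients are at most $3^m\|Q\|_*$ in modulus.

**(F2)** Let $w(z)=\int e^{\gamma^\top z}d\sigma(\gamma)$, possibly multiplied by a coordinate of $z$, where $\sigma$ is a signed measure of total variation $V$ on a fixed bounded set. Let $[w]_m$ be its Taylor polynomial at zero of degree $\lfloor m\rfloor$. Summing the exponential series gives, for $m\ge1$,
$$\|w\|_*\le CV,\qquad\|w-[w]_m\|_*\le VC^m/\lfloor m\rfloor! .$$

**(F3)** On a fixed complex neighborhood of the cube, $\operatorname{Re}\Lambda_H\ge c$, because $|\gamma^\top\operatorname{Im}z|\le1$ there. A function that is holomorphic and bounded by $C$ on this neighborhood, such as $1/\Lambda_H$, has Chebyshev coefficients at most $Ce^{-c|\nu|}$. Its $*$-norm is therefore at most $C$, and truncation at degree $m$ has error at most $Ce^{-cm}$ in that norm.

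Next, put $r_\beta=\psi_\beta/f_{H^*}$, and choose $M_B$ with $B\subset[-M_B/2,M_B/2]^p$. The map $\beta\mapsto r_\beta$ is entire, and $f_{H^*}\ge c\psi_{\beta_1}$. Cauchy's estimates give
$$r_\beta-1=\sum_{\iota\in\mathbb N_0^p}(\beta/M_B)^\iota\phi_\iota,\qquad|\phi_\iota|\le F:=e^{C(1+|y|)} .$$
The envelope $F$ has all moments. Also $P\phi_\iota=0$, since $Pr_\beta=1$ for every real $\beta$. Define
$$\|g\|_\circ=\inf\Big\{\sum_\iota(1+|\iota|)^{p+1}\|w_\iota\|_*\;:\;g=\sum_\iota w_\iota(z)\phi_\iota\Big\}.$$
If this is finite, then $Pg=0$, $|g|\le\|g\|_\circ F$, $\|g\|\le C\|g\|_\circ$, and $\|wg\|_\circ\le\|w\|_*\|g\|_\circ$.

### A.2 Decomposition into scores

Let $u_H=f_H/f_{H^*}-1$ and $\rho(H)=\int|\beta-\bar\beta|^2dH$. Then $\chi^2(H)=\|u_H\|^2$ and
$$\Lambda_Hu_H=\int e^{\gamma^\top z}(r_\beta-1)\,dH.\tag{4}$$
Expanding each monomial $(\beta/M_B)^\iota$ to first order at $\bar\beta$ yields
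$$r_\beta=r_{\bar\beta}+(\beta-\bar\beta)^\top\nabla r_{\bar\beta}+\sum_\iota\tau_\iota(\beta)\phi_\iota,\qquad|\tau_\iota(\beta)|\le Ce^{-c|\iota|}|\beta-\bar\beta|^2.\tag{5}$$

Write $r_k=r_{\beta_k}$, and let $\partial_j$ denote differentiation in the $j$-th coordinate of $\beta$. Note that $\partial_jr_k=x_j\partial_1r_k$, and that $x_j$ is a coordinate of $z$ when $j>q$. Let $(e_l)$ list the following functions, each with an exponent $\vartheta_l$:

- the *gate scores* $r_k-r_K$ for $k<K$, with $\vartheta_l=1/2$;
- the *location scores* $\partial_jr_k$ for $k\le K$ and $j\le q$, with $\vartheta_l=1/4$.

Since $\sum_k\pi_kr_k=1$, equations (4) and (5) give
$$u_H=\sum_la_{H,l}(z)e_l+R_H,\qquad \Lambda_HR_H=\sum_\iota\phi_\iota\int e^{\gamma^\top z}\tau_\iota(\beta)\,dH,\qquad\|R_H\|_\circ\le C\rho(H).\tag{6}$$
The coefficient of $r_k-r_K$ is $G_H(V_k|z)-\pi_k(z)$. With $M_{kj}=\int_{V_k}(\beta-\beta_k)_j\,dG_H(\beta|z)$, the coefficient of $\partial_jr_k$ is $M_{kj}$ for $2\le j\le q$, and $M_{k1}+\sum_{j>q}x_jM_{kj}$ for $j=1$.

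The function $A_{H,l}=\Lambda_{H^*}\Lambda_Ha_{H,l}$ is linear in $H$. It is a finite sum of functions of the form in (F2), with
$$V\le C\ \text{ for gate scores},\qquad V\le C\rho(H)^{1/2}\ \text{ for location scores}.\tag{7}$$

**Lemma 1 (Separation of the scores).**

(i) *There is $S\in L^2(P)$, orthogonal to $w(z)e_l$ for every $l$ and every bounded $w$, such that $\rho(H)\le C\langle S,u_H\rangle$.*

(ii) *There is a cube $\mathcal Z_0\subset[-1,1]^d$ such that every $v=\sum_lw_l(z)e_l$ with bounded $w_l$ satisfies $\sum_l\|w_l\|_{L^2(\mathcal Z_0)}\le C\|v\|$. If the $w_l$ are polynomials of degree at most $m$, then $\sum_l\|w_l\|_*\le C(1+m)^C\|v\|$.*

(iii) *For some constant $C_0$,*
$$\sum_l\|a_{H,l}\|_*+\rho(H)+\|u_H\|_\circ\le(\log n)^{C_0}(\|u_H\|+n^{-1}).$$

*Proof.* Put $\mu_\beta=b'(x^\top\beta)$ and $\mu_k=\mu_{\beta_k}$. Let $\Phi(\mu)$ be a polynomial whose coefficients are bounded functions of $x$. Replace $\mu^j$ by the $j$-th Hermite polynomial of $y$ in the Gaussian case, or by the $j$-th falling factorial in the Poisson case. This gives a statistic $S_\Phi$ with $E[S_\Phi^2|x,z]\le C$ and
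$$E[S_\Phi r_\beta|x,z]=\Phi(\mu_\beta),\qquad E[S_\Phi\partial_jr_\beta|x,z]=x_j\,b''(x^\top\beta)\,\Phi'(\mu_\beta).\tag{8}$$

(i) Take $S=S_\Phi$ with $\Phi=\prod_k(\mu-\mu_k)^2$. Orthogonality follows from (8), and so does $E[S|x,z]=\sum_k\pi_k\Phi(\mu_k)=0$. Both $b''$ and $e^{\gamma^\top z}/\Lambda_H$ are bounded below on the relevant compact sets. Hence
$$\langle S,u_H\rangle\ge c\int E\prod_k\{x^\top(\beta-\beta_k)\}^2dH\ge c\int\prod_k|\beta-\beta_k|^2dH\ge c\rho(H).$$
The middle inequality holds because $E\prod_k(x^\top t_k)^2$ is positive and continuous over unit vectors $t_1,\ldots,t_K$. The last uses the separation of the $\beta_k$.

(ii) Write $v=\sum_k(U_kr_k+\tilde U_k\partial_1r_k)$, where $U_k$ depends on $z$ only and $\tilde U_k$ is affine in $s$. The $w_l$ are $U_1,\ldots,U_{K-1}$ and the coefficients of these affine functions. Put $\Phi_k(\mu)=\prod_{k'\ne k}(\mu-\mu_{k'})^2$, and apply (8) to
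$$(\mu-\mu_k)\Phi_k(\mu)\qquad\text{and}\qquad\{\Phi_k(\mu_k)-(\mu-\mu_k)\Phi_k'(\mu_k)\}\Phi_k(\mu).$$
The resulting values of $E[S_\Phi v|x,z]$ are $b''(x^\top\beta_k)\Phi_k(\mu_k)\tilde U_k$ and $\Phi_k(\mu_k)^2U_k$. By the conditional Cauchy–Schwarz inequality,
$$\|\omega_kU_k\|+\|\omega_k\tilde U_k\|\le C\|v\|,\qquad\omega_k=\prod_{k'\ne k}\{x^\top(\beta_k-\beta_{k'})\}^4.\tag{9}$$
Each $\omega_k$ is a nonzero polynomial in $(s,z)$. Restricting (9) to a cube on which all of them are bounded away from zero proves the first claim.

For the second, let $U$ be a polynomial in $(s,z)$ of degree at most $m+1$. Markov's inequality for derivatives shows that $|U|\ge\|U\|_\infty/2$ on some subcube of side $h=c(m+1)^{-2}$. The integral of $\omega_k^2$ over any such subcube is at least $ch^{q-1+d+2\deg\omega_k}$. Indeed, rescaling to the unit cube multiplies the top-degree coefficients of $\omega_k$ by $h^{\deg\omega_k}$, and all norms on polynomials of fixed degree are equivalent. Thus $\|U\|_\infty\le C(1+m)^C\|\omega_kU\|$. Now use (9) and (F1).

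(iii) By (F3), there are polynomials $Q_l$ of degree at most $C\log n$ with $\|a_{H,l}-Q_l\|_*\le n^{-1}$. By (i) and (6), we have $\rho(H)\le C\|u_H\|$ and $\|\sum_lQ_le_l\|\le C(\|u_H\|+n^{-1})$. Apply (ii) and then (6). ∎

Call $H$ *local* if $\|u_H\|\le t_n:=(\log n)^{C_0+1}n^{-1/2}$. For local $H$, the left side of Lemma 1(iii) is at most $L_nn^{-1/2}$.

### A.3 Expansion of the likelihood

Define $\mathcal Q_n(g)=2\sqrt n\,\mathbb G_ng-n\|g\|^2$.

**Lemma 2 (Quadratic expansion).**

(i) *Let $\Pi$ be a nonrandom orthogonal projection of finite rank in $L^2(P)$, possibly depending on $n$. There is $Z_n=O_P(1)$ such that, for all $g$,*
$$|\mathbb G_ng|+|\mathbb G_n\Pi g|\le Z_n\|g\|_\circ,\qquad|\mathbb G_n(g^2)|\le Z_n\|g\|_\circ^2.$$

(ii) *Uniformly over $g$ and $H$ with $\|g\|_\circ\le L_nn^{-1/2}$ and $\|u_H-g\|_\circ\le\eta_n^2n^{-1/2}$,*
$$\Delta(H)=\mathcal Q_n(g)+o_P(\eta_n).$$

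(iii) *With probability tending to one, every $H$ with $\ell(H)\ge\ell(H^*)-1$ is local.*

*Proof.* (i) Let $(g_j)$ enumerate the functions $(1+|\nu|)^{-d-1}(1+|\iota|)^{-p-1}T_\nu\phi_\iota$. Then $\|g\|_\circ$ is the infimum of $\sum_j|c_j|$ over expansions $g=\sum_jc_jg_j$. The inequalities therefore hold with
$$Z_n=\sum_j\big(|\mathbb G_ng_j|+|\mathbb G_n\Pi g_j|\big)+\sum_{j,j'}|\mathbb G_n(g_jg_{j'})|.$$
The weights are summable and $E|\mathbb G_ng|\le\|g\|$, so $EZ_n\le C$.

(ii) Let $F_i$ be the value of $F$ at unit $i$. Since $F$ has all moments, $L_nn^{-1/2}\max_iF_i\to0$ in probability. Taylor's formula and (i) give, uniformly over $\|g\|_\circ\le L_nn^{-1/2}$,
$$|2n\mathbb P_n\log(1+g)-\mathcal Q_n(g)|\le\sqrt n\,|\mathbb G_n(g^2)|+Cn\mathbb P_n|g|^3=O_P(n^{-1/3})\tag{10}$$
with probability tending to one. Apply this to $u_H$, and note that $|\mathcal Q_n(u_H)-\mathcal Q_n(g)|\le(2Z_n+L_n)\eta_n^2$.

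(iii) Suppose that such an $H$ is not local, and put $g=t_nu_H/\|u_H\|$. Concavity of the logarithm gives $2n\mathbb P_n\log(1+g)\ge-2$. On the other hand, Lemma 1(iii) gives $\|g\|_\circ\le2(\log n)^{C_0}t_n$, and so
$$\mathcal Q_n(g)\le4Z_n(\log n)^{2C_0+1}-(\log n)^{2C_0+2}.$$
This bound does not involve $H$ and tends to $-\infty$ in probability, contradicting (10). ∎

### A.4 Two spaces of polynomial scores

Define
$$\mathcal V_\pm=\Big\{\sum_lQ_l(z)e_l\;:\;Q_l\text{ is a polynomial of degree at most }(\vartheta_l\pm\delta)m_n\Big\}.$$
By Lemma 1(ii), the $Q_l$ are determined by the sum. Hence $D_\pm=\dim\mathcal V_\pm$ satisfies
$$\frac{D_\pm}{m_n^d}\to\kappa_\pm:=\frac{(K-1)(1/2\pm\delta)^d+Kq(1/4\pm\delta)^d}{d!}.\tag{11}$$
The next two lemmas are deterministic. The first places the local model in $\mathcal V_+$, apart from $R_H$. The second shows that it can be moved freely along $\mathcal V_-$.

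**Lemma 3 (Outer approximation).** *For every local $H$, there is $v\in\mathcal V_+$ with $\|u_H-v\|_\circ\le C\rho(H)+n^{-1/2}$.*

*Proof.* Whenever $\rho(H)\le L_nn^{-1/2}$, (F2) and (7) give, for fixed $t>0$ and both types of score,
$$\big\|A_{H,l}-[A_{H,l}]_{(\vartheta_l+t)m_n}\big\|_*\le n^{-1/2-t+o(1)}.\tag{12}$$
Take $t=\delta/2$. Since $H$ is local, this Taylor polynomial has $*$-norm at most $L_nn^{-1/2}$. Let $Q_l$ be its product with the Chebyshev truncation of $1/(\Lambda_{H^*}\Lambda_H)$ at degree $j_n$. Then $\deg Q_l\le(\vartheta_l+\delta)m_n$, and (F3) gives $\|a_{H,l}-Q_l\|_*=o(n^{-1/2})$. The claim follows from (6). ∎

**Lemma 4 (Free directions).** *Assume Condition 3. For every local $H$ and every $v\in\mathcal V_-$ with $\|v\|\le L_nn^{-1/2}$, there is a probability measure $H'$ on $B\times\Gamma$ with*
$$\|u_{H'}-u_H-v\|_\circ\le n^{-1/2-\delta/4+o(1)}.$$

*Proof.* Let $\xi$ be uniform on a fixed cube centered at zero, small enough that $\gamma_k+\operatorname{supp}\xi\subset\Gamma$ for all $k$.

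**Step 1.** We approximate polynomials by Laplace transforms. Let $Q$ have degree at most $m\le m_n$. Define a linear functional on polynomials by $\mathcal L(t^\nu)=\partial^\nu Q(0)$, and put
$$\sigma=\sum_{|\nu|\le m_n}\mathcal L(P_\nu)P_\nu,$$
where the $P_\nu$ are the tensor Legendre polynomials orthonormal under $\xi$. Then $\int t^\nu\sigma\,d\xi=\partial^\nu Q(0)$ for $|\nu|\le m_n$. These $P_\nu$ have suprema and sums of absolute coefficients at most $C^{m_n}$. By (F1) and (F2),
$$\|\sigma\|_\infty\le n^{o(1)}m!\,\|Q\|_*,\qquad\Big\|\int e^{t^\top z}\sigma(t)\,d\xi(t)-Q\Big\|_*\le n^{-1+o(1)}\|\sigma\|_\infty.\tag{13}$$

**Step 2.** We construct $H'$. Write
$$v=\sum_k\Big\{Q_{k0}\,(r_k-1)+\sum_{j=1}^qQ_{kj}\,\partial_jr_k\Big\},\qquad\sum_kQ_{k0}=0 .$$
Lemma 1(ii) gives $\|Q_{kj}\|_*\le L_nn^{-1/2}$. Set $\varepsilon=n^{-\delta/4}$, and let $\sigma_{kj}$ be the function obtained in Step 1 from
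$$(\varepsilon\alpha_k)^{-1}\,\big[\Lambda_He^{-\gamma_k^\top z}\big]_{\delta m_n/2}\;Q_{kj}.$$
This polynomial has $*$-norm at most $n^{-1/2+\delta/4+o(1)}$. Its degree is at most $(1/2-\delta/2)m_n$ for $j=0$, and at most $(1/4-\delta/2)m_n$ for $j\ge1$. Therefore (13) and (F2) give
$$\|\sigma_{k0}\|_\infty\le n^{-\delta/4+o(1)},\qquad\|\sigma_{kj}\|_\infty\le n^{-1/4-\delta/4+o(1)}\quad(j\ge1),$$
$$\Big\|\varepsilon\alpha_k\int e^{(\gamma_k+t)^\top z}\sigma_{kj}(t)\,d\xi(t)-\Lambda_HQ_{kj}\Big\|_*\le n^{-1/2-\delta/2+o(1)}\quad(j\ge0).\tag{14}$$
With $\sigma_k=(\sigma_{k1},\ldots,\sigma_{kq},0,\ldots,0)^\top\in\mathbb R^p$, define
$$H'=H+\varepsilon\sum_k\alpha_k\int\Big[\{1+\sigma_{k0}(t)\}\delta_{(\beta_k,\gamma_k+t)}+\delta_{(\beta_k+\sigma_k(t),\gamma_k+t)}\Big]d\xi(t).$$
For large $n$, this is a positive measure on $B\times\Gamma$ with mass in $[1,2]$. Normalizing it does not change $u_{H'}$, so we compute with the unnormalized measure.

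**Step 3.** Insert $H'$ into (4), and expand $r_{\beta_k+\sigma_k(t)}$ by (5). The added terms that contain no $\sigma_{kj}$ vanish, because $\sum_k\alpha_ke^{\gamma_k^\top z}(r_k-1)=0$. This is the invariance (2). The linear terms equal $\Lambda_Hv$ up to the error in (14). The remainder has $\circ$-norm at most $C\varepsilon\max_k\|\sigma_k\|_\infty^2\le n^{-1/2-3\delta/4+o(1)}$. Thus
$$\|\Lambda_{H'}u_{H'}-\Lambda_H(u_H+v)\|_\circ\le n^{-1/2-\delta/2+o(1)}.$$
Finally, $\|\Lambda_{H'}-\Lambda_H\|_*\le C\varepsilon$, $\|1/\Lambda_{H'}\|_*\le C$, and $\|u_H+v\|_\circ\le L_nn^{-1/2}$. Dividing by $\Lambda_{H'}$ finishes the proof. ∎

## Appendix B. Proofs

### Proof of Theorem 1

Let $\Pi_\pm$ be the orthogonal projections onto $\mathcal V_\pm$. Define $W_\pm\in\mathcal V_\pm$ by $\langle W_\pm,v\rangle=\mathbb G_nv$ for all $v\in\mathcal V_\pm$. We first approximate $W_\pm$ by Gaussian vectors, and then place $\Delta_n$ between their squared norms.

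**Step 1.** We use Yurinskii's coupling (Pollard, 2002, Chapter 10, Theorem 10). For independent centered vectors $X_i\in\mathbb R^D$ and $t>0$, it provides a centered Gaussian vector $\tilde W$ with the covariance of $\sum_iX_i$ such that
$$\Pr\Big(\Big|\sum_iX_i-\tilde W\Big|>3t\Big)\le C\Theta\Big(1+\frac{|\log\Theta|}D\Big),\qquad\Theta=Dt^{-3}\sum_iE|X_i|^3 .$$

Identify $\mathcal V_\pm$ with $\mathbb R^{D_\pm}$ through an orthonormal basis. By Lemma 1(ii), each basis function is bounded by $L_nF$. Hence $W_\pm$ is such a sum, with identity covariance and $\sum_iE|X_i|^3\le L_nn^{-1/2}$. Taking $t=n^{-1/7}$, we obtain standard Gaussian vectors $\tilde W_\pm$, on an enlarged probability space, with
$$|W_\pm-\tilde W_\pm|=O_P(n^{-1/7}),\qquad\text{and so}\qquad\|W_\pm\|^2/m_n^d\xrightarrow{P}\kappa_\pm .\tag{15}$$

**Step 2.** For local $H$, put $v=n^{-1/2}W_--\Pi_-u_H$. On the event $\|W_-\|\le D_-$, Lemma 4 applies to $v$ and gives a measure $H'$. Direct expansion shows that $\mathcal Q_n(u_H+v)-\mathcal Q_n(u_H)=n\|v\|^2$. Since $\Delta_n\ge\Delta(H')$, Lemma 2(ii) yields, uniformly over local $H$,
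$$\Delta_n-\Delta(H)\ge\|\sqrt n\,\Pi_-u_H-W_-\|^2-o_P(\eta_n).\tag{16}$$
The choice $H=H^*$ gives $\Delta_n\ge\|W_-\|^2-o_P(1)$.

**Step 3.** For local $H$, put $g=u_H-\Pi_+u_H$. The statistic $S$ of Lemma 1(i) is orthogonal to $\mathcal V_+$, so $\rho(H)\le C\langle S,g\rangle\le C\|g\|$. With $v$ now taken from Lemma 3, we have $g=(u_H-v)-\Pi_+(u_H-v)$. Lemma 2(i) then gives
$$|\mathbb G_ng|\le Z_n(C\|g\|+n^{-1/2}),\qquad\text{hence}\qquad\mathcal Q_n(g)\le-\tfrac n2\|g\|^2+O_P(1).$$
By orthogonality,
$$\mathcal Q_n(u_H)=\|W_+\|^2-\|\sqrt n\,\Pi_+u_H-W_+\|^2+\mathcal Q_n(g).$$
Therefore, uniformly over local $H$,
$$\Delta(H)\le\|W_+\|^2-\tfrac12\|\sqrt n\,u_H-W_+\|^2+O_P(1).\tag{17}$$

**Step 4.** By Step 2, $\Delta(\hat H)\ge(\kappa_--o_P(1))m_n^d$. In particular, Lemma 2(iii) shows that $\hat H$ is local with probability tending to one. From (15) and (17),
$$\Delta(\hat H)\le(\kappa_++o_P(1))m_n^d,\qquad\|\sqrt n\,u_{\hat H}-W_+\|^2\le2(\kappa_+-\kappa_-+o_P(1))m_n^d .$$
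By (11), $\kappa_\pm\to\kappa$ as $\delta\to0$. Since $\delta$ is arbitrary, both limits in (3) follow. ∎

### Proof of Theorem 2

For the lower bounds, we show that models with few experts cannot come as close to $W_-$ as (16) requires. For the upper bound, we thin out a maximizer.

**Step 1.** Write $D=D_-$, and fix $J\ge1$ with $N:=(p+d+1)J\le D$. A probability measure $H$ with at most $J$ atoms is described by a vector $\theta\in\mathbb R^N$ of weights, coefficients and slopes.

Express $u_H$ through (4). Truncate the series for $e^{\gamma^\top z}$ and $r_\beta-1$ at degree $C\log n$. The truncated normalizer $\tilde\Lambda$ lies in a fixed interval $[c,C_1]$, so we may also replace its reciprocal by
$$C_1^{-1}\sum_{0\le i\le C\log n}(1-\tilde\Lambda/C_1)^i.$$
For $C$ large, the total error is at most $n^{-2}F$. This is uniform in $J$ because the weights sum to one. We thus obtain a nonrandom polynomial map $\Psi:\mathbb R^N\to\mathbb R^D$, of degree at most $C(\log n)^2$, with
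$$|\Psi(\theta)-\sqrt n\,\Pi_-u_H|\le n^{-1}.$$

Let $\eta\in\{\eta_n,1\}$. By Lemma 2(iii), (15) and (16), outside an event of vanishing probability, $J_n(\eta)\le J$ implies
$$|\tilde W_-|\le D\quad\text{and}\quad|\Psi(\theta)-\tilde W_-|\le2\sqrt\eta\ \text{ for some }\theta.\tag{18}$$

**Step 2.** We use the following form of Warren's (1968) bound (Goldberg and Jerrum, 1995, Corollary 2.1). A family of $M\ge N$ real polynomials of degree at most $k$ in $N$ variables has at most $(8ekM/N)^N$ sign patterns in $\{-,0,+\}^M$.

Cover $[-2D,2D]^D$ by grid cells of side $h=\sqrt{\eta/D}$. The cell containing $\Psi(\theta)$ is determined by the signs of the polynomials $\Psi_i-jh$, with $i\le D$ and $|j|\le2D/h+1$. There are at most $L_n\eta^{-1/2}$ such polynomials. Hence the image of $\Psi$ meets at most $(L_n\eta^{-1/2})^N$ cells.

Under (18), $\tilde W_-$ lies within $3\sqrt\eta$ of the center of one of these cells. A ball of radius $r$ in $\mathbb R^D$ has standard Gaussian measure at most $(er^2/D)^{D/2}$. The probability of (18) is therefore at most
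$$(L_n\eta^{-1/2})^N(9e\eta/D)^{D/2}.\tag{19}$$

If $\eta=\eta_n$ and $N\le(1-\delta)D$, then (19) is at most $(L_n\eta_n^{\delta/2})^D\to0$. Using (11) and letting $\delta\to0$ proves the lower bound for $J_n(\eta_n)$.

If $\eta=1$, recall that $\log L_n\le C\log\log n$ and $\log D\sim d\log\log n$. Then (19) tends to zero whenever $N\le cD$ with $c$ small enough. This proves the bound for $J_n(1)$.

**Step 3.** Let $\hat H$ be a finitely supported maximizer. It is local with probability tending to one. Consider the following linear functionals of $H$:

- the $D_+$ coefficients of the polynomials $[A_{H,l}]_{(\vartheta_l+\delta)m_n}$;
- the quantity $\rho(H)$;
- the integrals $\int\gamma^\nu dH$ and $\int\gamma^\nu\tau_\iota(\beta)\,dH$ for $|\nu|,|\iota|\le j_n$.

By Carathéodory's theorem, some probability measure $H'$ on at most $D_++O(j_n^{p+d})=(\kappa_++o(1))m_n^d$ atoms of $\hat H$ gives all these functionals the same values as $\hat H$.

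Because $\rho(H')=\rho(\hat H)$, the bound (12) applies to both measures. Together with (F2), (5) and (6), this gives
$$\|A_{H',l}-A_{\hat H,l}\|_*\le n^{-1/2-\delta+o(1)},\qquad\|\Lambda_{H'}-\Lambda_{\hat H}\|_*\le Ce^{-cj_n},$$
$$\|\Lambda_{H'}R_{H'}-\Lambda_{\hat H}R_{\hat H}\|_\circ\le Ce^{-cj_n}\rho(\hat H).$$
Now $\Lambda_Hu_H=\Lambda_{H^*}^{-1}\sum_lA_{H,l}e_l+\Lambda_HR_H$ for every $H$, and $\|u_{\hat H}\|_\circ+\rho(\hat H)\le L_nn^{-1/2}$. It follows that $\|u_{H'}-u_{\hat H}\|_\circ\le\eta_n^2n^{-1/2}$. Lemma 2(ii) gives $\ell(\hat H)-\ell(H')=o_P(\eta_n)$. Taking $\delta$ small proves the upper bound. ∎

### Proof of Theorem 3

It suffices to show that
$$\|u_H\|_\circ\le C\|u_H\|\quad\text{for every }H.\tag{20}$$
Indeed, Lemma 2 then gives
$$0\le\Delta(\hat H)\le CZ_n\sqrt n\,\|u_{\hat H}\|-n\|u_{\hat H}\|^2+o_P(1),$$
which implies both assertions.

**Step 1.** We show that the slopes concentrate. Put
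$$h_k(z)=\frac1{\alpha_k}\int_{V_k\times\Gamma}e^{(\gamma-\gamma_k)^\top z}dH,\qquad\varsigma_k=\int_{V_k\times\Gamma}|\gamma-\gamma_k|^2dH,$$
and $a_k=G_H(V_k|z)-\pi_k$. Then
$$h_k-h_{k'}=\frac{\Lambda_H}{\Lambda_{H^*}}\Big(\frac{a_k}{\pi_k}-\frac{a_{k'}}{\pi_{k'}}\Big),\qquad a_k=\frac{\pi_k\Lambda_{H^*}}{\Lambda_H}\sum_{k'}\pi_{k'}(h_k-h_{k'}).\tag{21}$$
Apply Lemma 1(ii) to $u_H-R_H$, and use $\rho(H)\le C\|u_H\|$. This shows that every $a_{H,l}$, and hence every $h_k-h_{k'}$, has $L^2(\mathcal Z_0)$ norm at most $C\|u_H\|$.

The assumption on $\Gamma$ says that $(\gamma-\gamma_{k_1})^\top(\gamma_{k_2}-\gamma)\ge0$ for $\gamma\in\Gamma$. Consequently,
$$(\gamma_{k_2}-\gamma_{k_1})^\top(\gamma-\gamma_{k_1})\ge|\gamma-\gamma_{k_1}|^2,\qquad(\gamma_{k_2}-\gamma_{k_1})^\top(\gamma_{k_2}-\gamma)\ge|\gamma-\gamma_{k_2}|^2 .$$
Differentiating in $z$, we obtain on the cube
$$(\gamma_{k_2}-\gamma_{k_1})^\top\nabla_z(h_{k_1}-h_{k_2})\ge c\,\varsigma_{k_1},\qquad\operatorname{tr}\nabla_z^2(h_k-h_{k_1})\ge c\,\varsigma_k-C\varsigma_{k_1}.$$
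Integrate both inequalities against a fixed smooth probability density supported in the interior of $\mathcal Z_0$. Integration by parts gives $\varsigma_k\le C\|u_H\|$ for all $k$.

**Step 2.** By the exponential series, $h_k$ is within $C\varsigma_k$ of an affine function in the $*$-norm. Likewise,
$$\int_{V_k\times\Gamma}(\beta-\beta_k)_j\,e^{(\gamma-\gamma_k)^\top z}dH$$
is within $C\{\rho(H)+\varsigma_k\}$ of a constant.

Consider the functions $h_k-h_{k'}$, and the functions $\Lambda_He^{-\gamma_k^\top z}a_{H,l}$ for the location scores of expert $k$. Each is within $C\|u_H\|$ of an affine function in the $*$-norm, and each has $L^2(\mathcal Z_0)$ norm at most $C\|u_H\|$. The two norms are equivalent on affine functions, so each has $*$-norm at most $C\|u_H\|$. Now (21), (F3) and (6) give (20). ∎

### Proof of Proposition 1

Fix a small $h>0$. Apply Theorems 1 and 2 with $\Gamma$ replaced by the ball of radius $h$ at zero, which does not change $\kappa$. With probability tending to one, there is a measure $H$ with slopes in this ball, at most $(\kappa+h)m_n^d$ atoms, and $\Delta(H)\ge(\kappa-h)m_n^d$. Comparing penalized likelihoods gives
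$$\Delta(\hat H)\ge\{\kappa-h-\lambda h^2(\kappa+h)\}m_n^d-O_P(1).$$
Since $h$ is arbitrary and $\Delta_n/m_n^d\to\kappa$ in probability, $\Delta(\hat H)\ge\Delta_n-o_P(m_n^d)$. Theorem 1 therefore applies to $\hat H$. ∎

### Proof of Proposition 2

By Lemma 2(iii), with probability tending to one every such $H$ is local. Lemma 1(iii) then bounds $\rho(H)$ and the $*$-norms of $G_H(V_k|z)-\pi_k(z)$, $k<K$, by $L_nn^{-1/2}$. The same bound holds for $k=K$, because these differences sum to zero. The $*$-norm dominates the supremum norm, and $\int|\beta-\bar\beta|^2dG_H(\beta|z)\le C\rho(H)$ on the cube. ∎
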